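# Mean-field FBSDEs with pointwise Lipschitz generators and infinite jump activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field forward-backward SDEs with jumps whose drift and generator are integrals, against the Lévy measure $\lambda$, of Lipschitz functions of the jump integrand $k(t,e)$. The measure $\lambda$ has finite variation and may have infinite mass. The coefficients are deterministic, and the forward noise coefficients do not depend on $(z,k)$. Square integrable solutions need not be unique, so we work with solutions for which $|k|$ is dominated by a power of $1\wedge|e|$.

Let $\gamma=\limsup_{r\to0}\lambda(|e|>r)/\log(1/r)$. If $\gamma<\infty$, decoupled systems are uniquely solvable when $\kappa\gamma T<1$, where $\kappa$ is an explicit function of the Lipschitz constant in $k$. Unique solvability fails for some coefficients when $\kappa\gamma T>1$. If $\kappa>0$, every infinite $\lambda$ admits a coupled system with infinitely many solutions on every horizon. With additive non-degenerate Brownian noise and boundedness assumptions, coupled systems are always solvable. For short horizons, or without mean-field terms, the solution with $|k|\le C(1\wedge|e|)$ is then unique under an Osgood condition on $\lambda$, which cannot be weakened when $\kappa>0$.

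**AMS Subject classification:** 60H10; 60H30; 60G51.

**Keywords:** Mean-field FBSDE with jumps; infinite activity; critical horizon; Osgood condition; variance gamma process.

## 1 Introduction

Coupled forward-backward stochastic differential equations (FBSDEs) are usually solved in one of three ways. Antonelli [1] used a contraction, Ma, Protter and Yong [12] used a non-degenerate parabolic equation, and Peng and Wu [14] used continuation under a monotonicity condition. For backward equations with jumps we refer to Barles, Buckdahn and Pardoux [3], and for mean-field backward equations to Buckdahn, Li and Peng [5].

Li and Min [11] carried the continuation method over to fully coupled mean-field FBSDEs with jumps. In their equation the jump integrand enters the drift and the generator through expressions such as
$$\int_E F(k(t,e))\,\lambda(de),\qquad F\text{ Lipschitz}.$$
Their framework allows any Lévy measure, but their monotonicity hypothesis contains a bound on $\lambda(E)$. Feng and Garry [8] recently proved well-posedness of monotone systems at infinite activity, for coefficients that are Lipschitz in $k\in L^2(\lambda)$. This does not cover the expression above. Indeed, if $\lambda(E)=\infty$ and $F(0)=0$, testing with $k=v\mathbf 1_A$ shows that it is Lipschitz on $L^2(\lambda)$ only when $F=0$.

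We ask how many small jumps an equation of Li and Min's form can tolerate. Writing $w=(x,y)$ and $\theta=(x,y,z)$, and denoting an independent copy by a prime, we consider
$$
\left\{\begin{aligned}
dx_t&=\int_E\mathbb E'[b(t,\theta_t,k_t(e),\theta_t',k_t'(e),e)]\lambda(de)dt+\mathbb E'[\sigma(t,w_t,w_t')]dB_t\\
&\quad+\int_E\mathbb E'[h(t,w_{t-},w'_{t-},e)]\tilde\mu(dt,de),\\
-dy_t&=\int_E\mathbb E'[f(t,\theta_t,k_t(e),\theta_t',k_t'(e),e)]\lambda(de)dt-z_tdB_t-\int_Ek_t(e)\tilde\mu(dt,de),\\
x_0&=a,\qquad y_T=\mathbb E'[\Phi(x_T,x_T')].
\end{aligned}\right.\tag{1.1}
$$
Unlike in [11], the coefficients are deterministic and $\sigma,h$ do not depend on $(z,k)$. We put $\rho(e)=1\wedge|e|$ and assume $\int\rho\,d\lambda<\infty$. The dependence on $\theta,\theta'$ is weighted by $\rho$, while the Lipschitz constant $L$ in $k$ does not decay as $e\to0$.

When $\lambda(E)=\infty$, square integrability does not determine a solution (see Example 2.1). We therefore work with solutions of *order* $\alpha$, meaning that $|k|\le C\rho^\alpha$ and $\rho^\alpha\in L^1(\lambda)$. A solution of some order $\alpha\in(0,1]$ is called *tame*. Our results involve the quantities
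$$N(r)=\lambda(\rho>r),\qquad\gamma=\limsup_{r\to0}\frac{N(r)}{\log(1/r)},\qquad\omega(r)=\int_E(r\wedge\rho)\,d\lambda,$$
the Osgood condition
$$\int_0^1\frac{dr}{\omega(r)}=\infty,\tag{O}$$
and, for $y\in\mathbb R^m$, the constant
$$\kappa=\begin{cases}L^2/2,&m\ge2\text{ and }L\le2,\\ 2(L-1)^+,&\text{otherwise}.\end{cases}\tag{1.2}$$

There are three different thresholds.

1. **Decoupled systems.** If $\gamma<\infty$ and $\kappa\gamma T<1$, there is exactly one tame solution, whatever the strength of the mean-field interaction. If $\kappa\gamma T>1$, this fails for some coefficients (see Theorems 3.1 and 3.2). The borderline case $\kappa\gamma T=1$ is not treated.
2. **Coupled systems.** If $\kappa>0$, finite activity is necessary for a general uniqueness theorem, even for short horizons and weak coupling (see Theorem 4.1).
3. **Coupled systems with $\sigma=I$.** Under boundedness assumptions, a solution of order one always exists. It is unique under (O) if $T$ is small or mean-field terms are absent. If $\kappa>0$ and (O) fails, uniqueness can fail on every horizon (see Theorems 5.1 and 5.2).

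Two earlier works are close to this setting. Becherer, Büttner and Kentia [4] treat scalar generators of integral form at infinite activity, with integrands that vanish to second order at $k=0$. Confortola, Fuhrman and Jacod [7] use an $L^1$ Lipschitz condition, for non-explosive point processes. For non-degenerate coupled systems with the jump integrand measured in $L^2(\lambda)$, see Shamarova and Sá Pereira [16].

Several of our tools are borrowed. The uniqueness argument follows Yudovich [17] and, for backward equations, Mao [13]. Estimates that lose regularity over time go back to Bahouri and Chemin [2] and Colombini and Lerner [6]. The $L^p$ Itô computation is of the kind used by Kruse and Popier [10]; here we need its exact constant as $p\to\infty$.

Section 2 contains the assumptions and two basic estimates. Sections 3, 4 and 5 treat the three thresholds in turn. Section 6 applies the results to tempered stable noise. The two estimates are proved in the Appendix.

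## 2 Preliminaries

Let $B$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $[0,T]\times E$, where $E=\mathbb R^l\setminus\{0\}$, with compensator $dt\,\lambda(de)$ and compensated measure $\tilde\mu$. Throughout, $0<\int\rho\,d\lambda<\infty$. The filtration is generated by $B$, $\mu$ and an independent initial $\sigma$-field.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\mathcal S^p$ consists of the càdlàg adapted processes whose supremum is in $L^p$. The spaces $\mathcal H^2$ and $\mathcal K^2$ consist of the predictable square integrable integrands for $B$ and $\tilde\mu$. The process $x$ takes values in $\mathbb R^n$ and $y$ in $\mathbb R^m$.

**(H2.1)** The coefficients are deterministic and Borel, and there are constants $K,L$ such that:

(i) for $\varphi=b,f$ we have $|\varphi(t,0,0,0,0,e)|\le K\rho(e)$, and increments satisfy
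$$|\Delta\varphi|\le K\rho(e)(|\Delta\theta|+|\Delta\theta'|)+L|\Delta k|+K|\Delta k'|;$$

(ii) $|h|\le K\rho(e)$ and $|\Delta h|\le K\rho(e)(|\Delta w|+|\Delta w'|)$;

(iii) $\sigma$ and $\Phi$ are $K$-Lipschitz in the state variables and bounded by $K$ at the origin.

**Definition 2.1.** A *solution* is a quadruple $(x,y,z,k)\in\mathcal S^2\times\mathcal S^2\times\mathcal H^2\times\mathcal K^2$ with $\int_0^T\!\int_E|k|\,d\lambda\,dt\in L^2$ that satisfies (1.1). It has *order* $\alpha\in(0,1]$ if $\rho^\alpha\in L^1(\lambda)$ and $|k|\le C\rho^\alpha$ a.e. for a constant $C$. It is *tame* if it has some order.

Our counterexamples use the linear generator $f=\ell k$. Here $\ell$ is real, or complex when $\mathbb R^2$ is identified with $\mathbb C$; further components are set to zero. The backward equation then reads
$$dy_t=\int_Ek_t(e)\mu(dt,de)-(1+\ell)\int_Ek_t(e)\lambda(de)dt+z_tdB_t.\tag{2.1}$$
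The following example shows why the class of solutions must be restricted.

**Example 2.1.** Let $\lambda(E)=\infty$, $\ell\in\mathbb R\setminus\{0\}$ and $c=\ell/(1+|\ell|)$. Choose deterministic sets $A_t$ such that $\Lambda(t)=\int_0^t\lambda(A_s)ds$ is finite for $t<T$ and tends to infinity as $t\uparrow T$. Solve (2.1) forward with $y_0=1$, $z=0$ and $k_t=c\,y_{t-}\mathbf 1_{A_t}$. Then
$$\mathbb E y_t^2=\exp\big((c^2-2\ell c)\Lambda(t)\big)\le\exp(-c^2\Lambda(t)).$$
Hence $k\in\mathcal K^2$, and $\|\iint|k|\,d\lambda\,dt\|_2\le|c|\int\|y_t\|_2\,d\Lambda(t)<\infty$. This is a nonzero solution with $y_T=0$.

The next two lemmas concern triples $(Y,Z,U)\in\mathcal S^2\times\mathcal H^2\times\mathcal K^2$ with
$$-dY_t=F_t\,dt-Z_t\,dB_t-\int_EU_t(e)\tilde\mu(dt,de).$$

**Lemma 2.1.** *For every $\kappa^*>\kappa$ there is $p\ge2$ with the following property. Suppose that $Y\in\mathcal S^p$, $\lambda(A)<\infty$ and*
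$$|F|\le C_1(|Y|+|Z|)+L\int_A|U|\,d\lambda+g .$$
*Then, with $c=C_1+C_1^2/2+\kappa^*\lambda(A)$,*
$$\|Y_t\|_p\le\exp(c(T-t))\|Y_T\|_p+\int_t^T\exp(c(s-t))\|g_s\|_p\,ds.$$

**Lemma 2.2.** *Let $\varrho\in L^1(\lambda)$ be positive, and let $\omega_\varrho(r)=\int(r\wedge\varrho)d\lambda$ satisfy $\int_0^1dr/\omega_\varrho(r)=\infty$. Suppose that $Y_T=0$, $|U|\le C_1\varrho$ and*
$$\|F_t\|_2\le C_1\Big(\|Y_t\|_2+\|Z_t\|_2+\int_E\|U_t(e)\|_2\lambda(de)\Big)+\delta .$$
*Then the norm of $(Y,Z,U)$ in $\mathcal S^2\times\mathcal H^2\times\mathcal K^2$ is bounded by a quantity that depends only on $(C_1,\varrho,\lambda,T,\delta)$ and tends to $0$ with $\delta$. In particular, the triple vanishes if $\delta=0$.*

If $\gamma<\gamma^*<\infty$, then $N(r)\le C+\gamma^*\log(1/r)$ on $(0,1]$. Therefore
$$\int_E(r\wedge\rho^\alpha)\,d\lambda=\int_0^rN(s^{1/\alpha})\,ds\le\frac C\alpha\, r\Big(1+\log\frac1r\Big),\qquad r,\alpha\in(0,1].\tag{2.2}$$
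Thus, when $\gamma<\infty$, Lemma 2.2 applies to every weight $\varrho=\rho^\alpha$.

## 3 Decoupled mean-field FBSDEs: existence, uniqueness and the critical horizon

In this section we assume

**(H3.1)** $b$, $\sigma$ and $h$ depend only on $(t,x,x',e)$.

The forward equation then has a unique solution $x$. For $\varepsilon>0$, replace the arguments $k,k'$ of $f$ by $k\mathbf 1_{\{\rho>\varepsilon\}},k'\mathbf 1_{\{\rho>\varepsilon\}}$. The generator becomes Lipschitz with respect to the $L^2(\lambda)$ norm. A mean-field BSDE with such a generator and square integrable data has a unique solution [11, Lemma 2.1], which we denote by $(y^\varepsilon,z^\varepsilon,k^\varepsilon)$.

**Theorem 3.1.** *Assume (H2.1), (H3.1), $\gamma<\infty$ and $\kappa\gamma T<1$. Then (1.1) has exactly one tame solution. Its backward part is the limit of $(y^\varepsilon,z^\varepsilon,k^\varepsilon)$ in $\mathcal S^2\times\mathcal H^2\times\mathcal K^2$. For every $\beta\in(\kappa\gamma,1/T)$ there is a constant $C$ such that*
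$$|k_t(e)|\le C\rho(e)^{1-\beta(T-t)}.\tag{3.1}$$

*Proof.* Uniqueness follows by applying Lemma 2.2 and (2.2) to the difference of two tame solutions. The required bound on $\|F_t\|_2$ comes from (H2.1) and Minkowski's inequality. In the existence proof, constants $C$ do not depend on $\varepsilon$.

*Step 1: freezing the law.* In the truncated system, freeze the primed variables at a copy of $(x,y^\varepsilon,z^\varepsilon,k^\varepsilon)$. This gives a decoupled Markovian system with Lipschitz coefficients. Let $(X^{t,\xi},Y^{t,\xi},Z^{t,\xi},U^{t,\xi})$ be its solution started from $(t,\xi)$, and put $u(t,\xi)=Y_t^{t,\xi}$.

By the standard theory [3], $u$ is deterministic and continuous, and it is Lipschitz in $\xi$ with a constant that may depend on $\varepsilon$. Moreover $Y_s^{t,\xi}=u(s,X_s^{t,\xi})$. In particular $Y^{t,\xi}\in\mathcal S^p$ for every $p$. Comparing jumps gives
$$U_s^{t,\xi}(e)=u\big(s,X_{s-}^{t,\xi}+\bar h(s,X_{s-}^{t,\xi},e)\big)-u(s,X_{s-}^{t,\xi}),$$
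where $\bar h$ is the frozen jump coefficient. Put $\alpha(t)=1-\beta(T-t)$ and
$$M(t)=\sup_{0<|\xi-\bar\xi|\le1}\frac{|u(t,\xi)-u(t,\bar\xi)|}{|\xi-\bar\xi|^{\alpha(t)}}.$$
The function $M$ is bounded and measurable. Since $|\bar h|\le K\rho$,
$$|U_s^{t,\xi}(e)|\le(K+1)M(s)\rho(e)^{\alpha(s)}.\tag{3.2}$$

*Step 2: a bound on $M$ independent of $\varepsilon$.* Choose $\kappa^*>\kappa$, $\gamma^*>\gamma$ and $q>1$ with $q\kappa^*\gamma^*\le\beta$, and take $p$ from Lemma 2.1. Let $r=|\xi-\bar\xi|\in(0,1]$, and let $(X,Y,Z,U)$ be the difference of the solutions started from $(t,\xi)$ and $(t,\bar\xi)$. The usual forward estimate gives $\|X_s\|_p\le Cr$.

We apply Lemma 2.1 with $A=\{\rho>r^q\}$, for which
$$\kappa^*\lambda(A)\le C+\beta\log(1/r).$$
On $A^c$ we bound the two jump integrands separately by (3.2). By (2.2), and because $q>1$ and $\alpha(s)\ge\alpha(0)>0$,
$$\int_{A^c}\rho^{\alpha(s)}d\lambda\le Cr^{q\alpha(s)}\big(1+\log(1/r)\big)\le Cr^{\alpha(s)}.$$
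We may therefore take $\|g_s\|_p\le Cr+CM(s)r^{\alpha(s)}$. Since $\alpha(s)-\beta(s-t)=\alpha(t)$, the lemma yields
$$
\begin{aligned}
|u(t,\xi)-u(t,\bar\xi)|&\le Cr^{1-\beta(T-t)}+C\int_t^Tr^{-\beta(s-t)}\big(r+M(s)r^{\alpha(s)}\big)ds\\
&\le Cr^{\alpha(t)}\Big(1+\int_t^TM(s)ds\Big).
\end{aligned}
$$
Gronwall's lemma gives $M\le C$. As $k^\varepsilon=U^{0,a}$, the bound (3.1) holds for $k^\varepsilon$, uniformly in $\varepsilon$.

*Step 3: passage to the limit.* For $\varepsilon'<\varepsilon$, the difference of the two truncated solutions satisfies the hypotheses of Lemma 2.2 with
$$\varrho=\rho^{\alpha(0)},\qquad\delta=C\int_{\{\rho\le\varepsilon\}}\varrho\,d\lambda .$$
The family is therefore Cauchy. Its limit satisfies (3.1), and it solves (1.1) by dominated convergence. ∎

Scalar equations with $L\le1$ satisfy the comparison condition of Royer [15] once the law is frozen. In this case more active noise can be allowed.

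**Proposition 3.1.** *Assume (H2.1), (H3.1), $m=1$ and $L\le1$. Suppose that (O) holds, or that $f$ does not depend on $(y',z',k')$. Then, for every $T$, (1.1) has exactly one solution of order one.*

*Proof.* In Step 2 above, write
$$F=g+c_1Y+\langle c_2,Z\rangle+\int_{\{\rho>\varepsilon\}}c_3U\,d\lambda,$$
where $|g|\le C|X|$, the processes $c_1,c_2$ are bounded, and $|c_3|\le1$. Girsanov's theorem gives a probability $Q$ under which $B$ has drift $c_2$ and $\mu$ has intensity $(1+c_3\mathbf 1_{\{\rho>\varepsilon\}})\lambda\le2\lambda$. Hence $|Y_t|\le C\sup_s\mathbb E^Q|X_s|$.

Since $\rho\in L^1(\lambda)$, the change of measure adds a drift of size at most $C|X|$ to the equation for $X$. Thus $\mathbb E^Q|X_s|\le Cr$, and so $|k^\varepsilon|\le C\rho$. Under (O), Lemma 2.2 with $\varrho=\rho$ gives convergence and uniqueness.

In the other case, apply the same linearization to the difference between $y^\varepsilon$ and either $y^{\varepsilon'}$, with $\varepsilon'<\varepsilon$, or a solution of order one. Now $|g|\le C\int_{\{\rho\le\varepsilon\}}\rho\,d\lambda$, so this difference tends to zero uniformly. Inequality (7.2), which does not use the Osgood condition, then gives convergence of the integrands. ∎

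To show that the horizon in Theorem 3.1 is sharp, we construct a forward process whose jumps all rotate a given Fourier mode by almost the same angle. This will hold for infinitely many modes at once.

Assume $\lambda(E)=\infty$. Fix $\vartheta\in(0,\pi]$ and an integer $D\ge2$ with $D\vartheta\in2\pi\mathbb Z$. Put $s=|\exp(i\vartheta)-1|$, and define $\ell$ by $\ell(\exp(i\vartheta)-1)=Ls$. Then $|\ell|=L$ and
$$\operatorname{Re}\big[(1+\ell)(\exp(i\vartheta)-1)\big]=Ls-s^2/2=:\kappa_\vartheta .$$
If $m\ge2$, we can make $\kappa_\vartheta$ arbitrarily close to $\kappa$. If $m=1$ and $\kappa>0$, we take $\vartheta=\pi$, so that $\ell=-L$ and $\kappa_\vartheta=\kappa$.

Choose positive integers $n_j$ such that, with $A_j=\{\rho>2\pi/n_j\}$,
$$Dn_j\text{ divides }n_{j+1},\qquad n_j\,\omega(2\pi/n_{j+1})\le\frac1j,\qquad\liminf_j\frac{\lambda(A_j)}{\log n_j}\ge\gamma.\tag{3.3}$$
To do so, given $n_j$, take a sufficiently small $r$ from a sequence realizing $\gamma$, and let $n_{j+1}$ be the first multiple of $Dn_j$ above $2\pi/r$. Define
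$$h_0=\vartheta\sum_jn_j^{-1}\mathbf 1_{A_j},\qquad\eta_t=\int_0^t\!\!\int_Eh_0(e)\mu(ds,de).$$
If $j$ is the first index with $e\in A_j$, then $h_0(e)\le2\pi/n_j<\rho(e)$. Modulo $2\pi$ we have
$$n_jh_0=\vartheta\mathbf 1_{A_j}+R_j,\qquad0\le R_j\le n_j\Big(\rho\wedge\frac{2\pi}{n_{j+1}}\Big),\qquad\int R_j\,d\lambda\le\frac1j.\tag{3.4}$$
Consequently $\psi_j=(1+\ell)\int(\exp(in_jh_0)-1)\,d\lambda$ satisfies
$$\operatorname{Re}\psi_j\ge\kappa_\vartheta\lambda(A_j)-(1+L)/j.\tag{3.5}$$
By Itô's formula, the processes
$$y^j_t=\exp\big((T-t)\psi_j+in_j\eta_t\big),\qquad z^j=0,\qquad k^j_t=y^j_{t-}\big(\exp(in_jh_0)-1\big)\tag{3.6}$$
solve (2.1), and $|k^j|\le C_j\rho$.

**Theorem 3.2.** *Let $\lambda,m,L,T$ satisfy $\kappa>0$ and $1<\kappa\gamma T\le\infty$. There are coefficients satisfying (H2.1) and (H3.1), with $n=1$, $f=\ell k$ and no mean-field terms, such that:*

*(i) if $\gamma<\infty$, equation (1.1) has no tame solution;*

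*(ii) if $\gamma=\infty$, it has either no tame solution or infinitely many.*

*Proof.* Choose $\vartheta$ and $t_0\in(0,T)$ with $\kappa_\vartheta>0$ and $\kappa_\vartheta\gamma(T-t_0)>1$. Take $b=h=h_0$, and choose $\sigma$ and $a$ so that $x_t=B^1_{t\wedge t_0}+\eta_t$. Let
$$\Phi(x)=\sum_jj^{-2}n_j^{-1}\exp(in_jx),$$
or its real part if $m=1$. This function is bounded and Lipschitz. Its Fourier coefficient $c_j$ at frequency $n_j$ is at least $(2j^2n_j)^{-1}$.

Suppose that $(y,z,k)$ is a tame solution. Its generator is bounded, so $y$ is bounded. The law of $x_{t_0}$ modulo $2\pi$ has a density $p_0$ with respect to the uniform law, and $p_0$ is bounded away from zero. Put
$$\zeta_j=\exp(-in_jx_{t_0})/p_0(x_{t_0}).$$
Let $\mathcal G$ be generated by the increments of the noise after $t_0$. It is independent of $\mathcal F_{t_0}$, and conditioning on it commutes with stochastic integration on $[t_0,T]$. Hence
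$$(\tilde y,\tilde z,\tilde k)=\mathbb E[\zeta_j(y,z,k)\mid\mathcal G]$$
is a tame complex solution of (2.1) on $[t_0,T]$, with terminal value $c_j\exp(in_j(\eta_T-\eta_{t_0}))$. The value $\tilde y_{t_0}$ is deterministic and bounded uniformly in $j$.

The process $\bar y=c_j\exp(-in_j\eta_{t_0})y^j$ gives a tame solution on $[t_0,T]$ with the same terminal value. Its value at $t_0$ is also deterministic. By (3.3) and (3.5), there is $\epsilon>0$ such that
$$|\bar y_{t_0}|=c_j\exp\big((T-t_0)\operatorname{Re}\psi_j\big)\ge j^{-2}n_j^{\epsilon}$$
for large $j$. The right side tends to infinity because $n_j\ge2^{j-1}$.

For large $j$, the difference $\bar y-\tilde y$ is therefore a nonzero tame solution with terminal value zero. Extend it as a constant to $[0,t_0]$. If $m=1$, take its real or imaginary part, whichever is nonzero. Adding multiples of this solution to $(y,z,k)$ produces infinitely many tame solutions. If $\gamma<\infty$, this contradicts Lemma 2.2. ∎

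## 4 Coupled mean-field FBSDEs: necessity of finite activity

If $\lambda(E)<\infty$, then (H2.1) implies the usual $L^2$ Lipschitz conditions. As $\sigma$ and $h$ do not depend on $(z,k)$, the standard contraction gives a unique solution for small $T$. We show that this fails for every infinite $\lambda$, even when $\gamma=0$.

**Theorem 4.1.** *Let $\lambda(E)=\infty$, $\kappa>0$ and $\delta>0$. There are coefficients satisfying (H2.1), with $n=2$, $\sigma=0$ and $f=\ell k$, for which (1.1) has infinitely many solutions of order one for every $T>0$. The backward variables enter the forward equation only through the drift term $\delta\,\mathbb E|y_t|$.*

*Proof.* Choose $\vartheta$ with $\kappa_\vartheta>0$. Let $x=(\eta,\xi)$, where
$$d\xi_t=\delta\,\mathbb E|y_t|\,dt,\qquad\xi_0=0.$$
This corresponds to $h=(h_0,0)$ and $b=\big(h_0,\ \delta|y'|\rho/\!\int\rho\,d\lambda\big)$. Let $\phi_j$ be the tent function with slopes $\pm1$ and support $[1/n_j,2/n_j]$. Set
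$$\Phi(\eta,\xi)=\sum_j\phi_j(\xi)\exp(in_j\eta).$$
The supports have disjoint interiors and $n_j\phi_j\le1/2$, so $\Phi$ is bounded and Lipschitz. If $m=1$, replace $\Phi$ and the solutions (3.6) by their real parts. We claim that
$$G_j:=\delta\int_0^T\mathbb E|y^j_t|\,dt\longrightarrow\infty .$$

For $m\ge2$, this follows from (3.5) and $\lambda(A_j)\to\infty$. For $m=1$, (3.4) shows that the phase $(T-t)\operatorname{Im}\psi_j+n_j\eta_t$ has expected distance $O(1/j)$ from $\pi\mathbb Z$, uniformly in $t$. Taking the real part therefore changes $G_j$ only by a factor $1-O(1/j)$.

Once $G_j\ge3$, the function $\xi\mapsto G_j\phi_j(\xi)-\xi$ is negative at $1/n_j$ and nonnegative at $3/(2n_j)$. Let $\xi^j$ be a zero between these points, and put
$$(y,z,k)=\phi_j(\xi^j)\,(y^j,0,k^j).$$
Then $\xi_T=G_j\phi_j(\xi^j)=\xi^j$, and so $y_T=\Phi(\eta_T,\xi_T)$. We obtain a solution of order one for every large $j$. These solutions have different values of $\xi_T$. ∎

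**Remark 4.1.** For $m\ge2$ the modulus $|y_t|$ is deterministic, so the expectation in the drift can be dropped. The same failure also occurs with $f=0$ and $d\xi_t=L\int_E|k_t|\,d\lambda\,dt$. Indeed, using (3.6) with $\ell=0$, the gain becomes
$$G_j=L\int_0^T\exp(t\operatorname{Re}\psi_j)\,dt\int_E|\exp(in_jh_0)-1|\,d\lambda .$$
By (3.4) it tends to $2L/s$, which exceeds $3$ when $\vartheta$ is small.

## 5 Coupled mean-field FBSDEs with non-degenerate Brownian noise

Brownian noise damps the oscillations used in Sections 3 and 4. We assume

**(H5.1)** $d=n$, $\sigma=I$, $|\Phi|\le K$, $|b|\le K\rho$ and $|f|\le K(\rho+|k|+|k'|)$.

Both $b$ and $f$ may depend on all of $(x,y,z,k,x',y',z',k')$.

**Theorem 5.1.** *Assume (H2.1) and (H5.1).*

*(i) For every $T$, equation (1.1) has a solution of order one.*

*(ii) Suppose that (O) holds. Then the solution of order one is unique if $T$ is sufficiently small. It is unique for every $T$ if the coefficients do not depend on the primed variables.*

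*Proof.* We follow the scheme of [12], working with mild solutions. Let $P_t$ be the heat semigroup and put $|v|_1=\sup|v|+\operatorname{Lip}(v)$. For $0<t\le T$,
$$|P_tg|_1\le Ct^{-1/2}\sup|g|.\tag{5.1}$$
Let $\mathcal B$ be the space of bounded continuous functions $u$ on $[0,T]\times\mathbb R^n$ whose gradient $Du$ is bounded and continuous for $t<T$.

Given $u\in\mathcal B$ and a flow $\nu=(\nu_t)$ of probability measures on $\mathbb R^n$, write $\theta_u(x)=(x,u(x),Du(x))$, suppressing $t$. Define
$$H(x,e)=\int h(t,x,u(x),x',u(x'),e)\nu_t(dx'),\qquad\mathsf k(x,e)=u(x+H(x,e))-u(x),$$
$$\mathsf b(x)=\iint b\big(t,\theta_u(x),\mathsf k(x,e),\theta_u(x'),\mathsf k(x',e),e\big)\nu_t(dx')\lambda(de).$$
Define $\mathsf f$ from $f$ in the same way, and put
$$\mathsf a=\mathsf b-\int_EH\,d\lambda,\qquad\mathcal A_tv(x)=Dv(x)\,\mathsf a(x)+\int_E\big[v(x+H(x,e))-v(x)\big]\lambda(de).$$
Since $|\mathsf k|\le K\rho\,|u(t)|_1$, we have
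$$|\mathcal A_tv|\le C|v|_1,\qquad|\mathsf f|\le C(1+|u(t)|_1).\tag{5.2}$$

Consider a second pair $(\bar u,\bar\nu)$, with $|u|_1,|\bar u|_1\le R$, and put $d_t=|u(t)-\bar u(t)|_1+\|\nu_t-\bar\nu_t\|_{TV}$. Then $|H-\bar H|+|\mathsf k-\bar{\mathsf k}|\le C_R\,\rho\,d_t$, and hence
$$|(\mathcal A_t-\bar{\mathcal A}_t)v|\le C_R\,d_t|v|_1,\qquad|\mathsf f-\bar{\mathsf f}|\le C_R\,d_t.\tag{5.3}$$

*Step 1: the backward equation for a given flow.* Consider
$$u(t)=P_{T-t}\Big(\int\Phi(\cdot,x')\nu_T(dx')\Big)+\int_t^TP_{s-t}(\mathcal A_su+\mathsf f)(s)\,ds.\tag{5.4}$$
By (5.1) and (5.2), for large $c$ the right side preserves the set of $u\in\mathcal B$ with $|u(t)|_1\le(2K+1)\exp(c(T-t))$. By (5.3), it is a contraction on this set for a norm with a larger exponential weight.

We obtain a solution $u[\nu]$, bounded in $\mathcal B$ uniformly in $\nu$. Gronwall's lemma with kernel $(s-t)^{-1/2}$ shows that it is the only solution in $\mathcal B$, and that
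$$\sup_t|u[\nu](t)-u[\bar\nu](t)|_1\le C\sup_t\|\nu_t-\bar\nu_t\|_{TV}.\tag{5.5}$$
The source term in (5.4) is bounded. Heat kernel estimates therefore show that, on $[0,T']\times\mathbb R^n$ with $T'<T$, both $u$ and $Du$ are $1/2$-Hölder in $x$ and $1/4$-Hölder in $t$, uniformly in $\nu$.

The source term is also continuous in $x$. Itô's formula thus applies to $u$, with $(\partial_t+\frac12\Delta)u=-\mathcal Au-\mathsf f$, along any process with bounded drift, unit diffusion and jump coefficient bounded by $C\rho$. To see this, apply it to $P_\epsilon u$ and let $\epsilon\to0$ by dominated convergence.

*Step 2: the forward equation for a given flow.* With $u=u[\nu]$, consider
$$dX_t=\mathsf a(t,X_t)dt+dB_t+\int_EH(t,X_{t-},e)\mu(dt,de),\qquad X_0=a.\tag{5.6}$$
The drift is bounded and $H$ is $C\rho$-Lipschitz in $x$, so Girsanov's theorem gives a weak solution.

For pathwise uniqueness we use Zvonkin's transformation [18], as in [9]. The identity $\mathsf k=\int_0^1Du(x+sH)H\,ds$ shows that $\mathsf a$ is $1/2$-Hölder in $x$, uniformly on $[0,T']$. Recall that $\|P_tg\|_{C_b^2}\le Ct^{-3/4}\|g\|_{C_b^{1/2}}$. On every sufficiently short interval $[t_1,t_2]\subset[0,T']$, a contraction therefore gives a solution of
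$$v(t)=\int_t^{t_2}P_{s-t}(Dv\,\mathsf a+\mathsf a)(s)\,ds$$
that is bounded in $C_b^2$ and satisfies $|Dv|\le1/2$.

The map $\Psi=\mathrm{id}+v$ is bi-Lipschitz in $x$. The process $\Psi(t,X_t)$ has no drift, diffusion coefficient $D\Psi$, and coefficient $\Psi(\cdot+H)-\Psi$ against $\mu$. These coefficients are Lipschitz, the latter with constant $C\rho$. This proves pathwise uniqueness on $[0,T)$, and hence on $[0,T]$.

By the Yamada–Watanabe theorem, (5.6) has a unique strong solution. Let $\Gamma(\nu)$ be its flow of marginal laws. For $g\in C_b$, Itô's formula gives
$$\Gamma(\nu)_t(g)=P_tg(a)+\int_0^t\Gamma(\nu)_s\big(\mathcal A_sP_{t-s}g\big)ds.\tag{5.7}$$
By (5.1), (5.2) and Gronwall's lemma in total variation, this identity determines $\Gamma(\nu)$.

*Step 3: existence.* For a suitable $C$, the map $\Gamma$ takes values in the set $\mathcal M$ of flows with $\nu_0=\delta_a$ and $W_1(\nu_s,\nu_t)\le C|t-s|^{1/2}$, where $W_1$ is the Wasserstein distance. This set is convex, and it is compact for uniform convergence in the bounded Lipschitz metric.

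Let $\nu^j\to\nu$ in $\mathcal M$. By Step 1, every subsequence of $u[\nu^j]$ has a further subsequence that converges, together with its gradient, locally uniformly on $[0,T)\times\mathbb R^n$. The associated functions $H,\mathsf k,\mathsf b,\mathsf f$ then converge locally uniformly in $x$, since all integrands in $e$ are dominated by $C\rho$. The limit solves (5.4), so it equals $u[\nu]$. Every limit point of $\Gamma(\nu^j)$ then satisfies (5.7), so it equals $\Gamma(\nu)$.

Thus $\Gamma$ is continuous, and Schauder's theorem gives a fixed point. By Itô's formula,
$$x_t=X_t,\qquad y_t=u(t,X_t),\qquad z_t=Du(t,X_{t-}),\qquad k_t(e)=\mathsf k(t,X_{t-},e)\tag{5.8}$$
is a solution of order one.

*Step 4: under (O), every solution of order one has the form (5.8).* Let $(x,y,z,k)$ be such a solution, and freeze the primed variables at a copy of it. Since $|k'|\le C\rho$, the frozen coefficients satisfy (H2.1) and (H5.1) with a larger $K$. Let $u$ solve (5.4) for these coefficients.

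Write $b_t$, $h_t(e)$ and $f_t$ for the actual drift, jump coefficient and generator of the solution. Put
$$\bar y_t=u(t,x_t),\qquad\bar z_t=Du(t,x_{t-}),\qquad\bar k_t(e)=u(t,x_{t-}+h_t(e))-u(t,x_{t-}),$$
and let $(Y,Z,U)=(y-\bar y,z-\bar z,k-\bar k)$. Then $Y_T=0$ and $|U|\le C\rho$. By Itô's formula, the generator of $Y$ is
$$F=f_t-\mathsf f+Du\Big(b_t-\mathsf b-\int_E(h_t-H)\,d\lambda\Big)+\int_E(\bar k-\mathsf k)\,d\lambda,$$
with the functions evaluated at $(t,x_{t-})$. We have $|h_t-H|+|\bar k-\mathsf k|\le C\rho|Y_{t-}|$, and so
$$|F|\le C\Big(|Y|+|Z|+\int_E|U|\,d\lambda\Big)\quad\text{a.e.}$$
Lemma 2.2 gives $(Y,Z,U)=0$. The primed variables are then the same functions of $x'$. With $\nu_t$ the law of $x_t$, it follows that $u=u[\nu]$, that $x$ solves (5.6), and that $\nu=\Gamma(\nu)$.

*Step 5: uniqueness.* It remains to show that $\Gamma$ has only one fixed point. Without mean-field terms, $\Gamma$ is constant. In general, let $\nu,\bar\nu$ be fixed points and let $T\le1$. Subtracting their identities (5.7), and using (5.1)–(5.3) and (5.5), we get
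$$\sup_t\|\nu_t-\bar\nu_t\|_{TV}\le C\sqrt T\,\sup_t\|\nu_t-\bar\nu_t\|_{TV},$$
with $C$ independent of $T$. Hence $\nu=\bar\nu$ when $T$ is small. ∎

We now show that (O) cannot be weakened.

**Theorem 5.2.** *Suppose that (O) fails and $\kappa>0$. Take $\ell=-L$ if $m=1$, and $\ell=iL$ if $m\ge2$. Then, for every $T>0$, equation (1.1) with $b=h=0$, $\sigma=I$, $f=\ell k$ and $\Phi=0$ has infinitely many solutions of order one.*

*Proof.* We construct solutions of (2.1), with $z=0$, that start from any small $y_0>0$ and vanish at time $T$.

Let $m=1$, so that $L>1$. The pathwise equation
$$\tilde y_t=y_0-\int_0^t\!\!\int_E\rho\,d\mu-(L-1)\int_0^t\omega(\tilde y_s^+)\,ds$$
has a unique solution, which is adapted, because $\omega$ is continuous and nondecreasing. Then $y=\tilde y^+$ and $k_t=-(y_{t-}\wedge\rho)$ solve (2.1). The process $y$ reaches zero no later than the time $(L-1)^{-1}\int_0^{y_0}dr/\omega(r)$, and it stays there. This time is less than $T$ when $y_0$ is small.

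Let $m\ge2$. Put $c=1\wedge L$ and $\vartheta_r(e)=c\,(1\wedge\rho(e)/r)$. Let $r(t)$ solve
$$\dot r=-r\int_E\big(L\sin\vartheta_r+\cos\vartheta_r-1\big)\,d\lambda,\qquad r(0)=y_0 .$$
The integrand is at least $L\vartheta_r/3$, so $\dot r\le-Lc\,\omega(r)/3$. For small $y_0$, the function $r$ therefore reaches zero at a time $t_*<T$.

On $[0,t_*)$, solve (2.1) forward with $k_t=y_{t-}(\exp(-i\vartheta_{r(t)})-1)$. The jumps are rotations, and the drift gives $|y_t|=r(t)$. Hence $|k|\le\rho$. Extending $y$ and $k$ by zero from $t_*$ onward gives the required solution. ∎

## 6 Applications to tempered stable noise

Let $l=1$ and $\lambda(de)=c|e|^{-1-\varsigma}\exp(-M|e|)\,de$, where $c,M>0$ and $0\le\varsigma<1$.

### 6.1 Variance gamma noise

If $\varsigma=0$, then $\gamma=2c$ and (O) holds. By Theorems 3.1 and 3.2, the critical horizon for the class of decoupled systems with Lipschitz constant $L>0$ is
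$$T^*=\begin{cases}\infty,&m=1,\ L\le1,\\ 1/(cL^2),&m\ge2,\ L\le2,\\ 1/(4c(L-1)),&\text{otherwise}.\end{cases}$$

For example, consider a scalar mean-field recursive utility with
$$f=-L_1|k|-L_2|k-k'|,\qquad L_1,L_2\ge0.$$
It penalizes an agent's exposure to each jump and the gap to the exposure of other agents. Under (H2.1) and (H3.1), it has a unique tame solution whenever $4c(L_1+L_2-1)^+T<1$.

### 6.2 Positive stability index

If $0<\varsigma<1$, then $\gamma=\infty$ and $\omega(r)$ is of order $r^{1-\varsigma}$, so (O) fails. When $\kappa>0$, Theorem 5.2 gives non-uniqueness on every horizon. Theorem 5.1(i) still gives existence under its assumptions, and Proposition 3.1 covers decoupled scalar equations with $L\le1$ and no dependence on $(y',z',k')$.

Between the two families lie measures with $N(r)\sim\log(1/r)\log\log(1/r)$. They satisfy (O) although $\gamma=\infty$. The three conditions $\lambda(E)<\infty$, $\gamma<\infty$ and (O) are therefore distinct.

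## 7 Appendix

We use the following elementary fact. If $v\ge0$ is bounded and $g\ge0$ is integrable, then
$$v(t)^p\le v(T)^p+p\int_t^Tv^{p-1}g\,ds\ \ \text{for all }t\quad\Longrightarrow\quad v(t)\le v(T)+\int_t^Tg\,ds.\tag{7.1}$$
To prove it, add $\epsilon>0$ to the right side of the hypothesis and differentiate its $p$-th root.

**Proof of Lemma 2.1.** Fix a unit vector $\mathbf n\in\mathbb R^m$ and put
$$J(v)=L|v-\mathbf n|+\langle\mathbf n,v\rangle-1.$$
This function is convex, so its maximum on the unit ball is attained on the sphere. There $J=Ls-s^2/2$, where $s=|v-\mathbf n|$ ranges over $\{0,2\}$ if $m=1$ and over $[0,2]$ otherwise. The maximum is therefore the constant $\kappa$ of (1.2). As $J$ is $(L+1)$-Lipschitz,
$$J(v)+\frac{1-|v|^p}{p}\le\kappa+\frac1p+(L+1)\big((L+1)^{1/(p-1)}-1\big)\qquad\text{for all }v\in\mathbb R^m.$$
Choose $p$ so large that the right side is at most $\kappa^*$.

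Let $V(y)=|y|^p/p$ and $R(y,u)=V(y+u)-V(y)-\langle DV(y),u\rangle\ge0$. Taking $\mathbf n=y/|y|$ and $v=(y+u)/|y|$ above gives
$$L|y|^{p-1}|u|-R(y,u)\le\kappa^*|y|^p ,$$
and this inequality is trivial for $y=0$.

Since $Y\in\mathcal S^p$, the process $V(Y)$ is a special semimartingale. Because $D^2V(y)\ge|y|^{p-2}I$, its drift is at least
$$-|Y|^{p-1}|F|+\tfrac12|Y|^{p-2}|Z|^2+\int_ER(Y,U)\,d\lambda\ \ge\ -c|Y|^p-|Y|^{p-1}g .$$
We may assume $\int\|g_s\|_p\,ds<\infty$. Localizing, taking expectations and using Hölder's inequality, we find that $v(t)=\exp(ct)\|Y_t\|_p$ satisfies the hypothesis of (7.1), with $\exp(cs)\|g_s\|_p$ in place of $g$. The conclusion of (7.1) is the claim. ∎

**Proof of Lemma 2.2.** Put $v(t)=\|Y_t\|_2$. For $0\le q\le C_1\varrho$ we have
$$2C_1vq-\tfrac12q^2\le2C_1^2\,v\,(v\wedge\varrho).$$
Apply Itô's formula to $|Y|^2$ and use this inequality with $q=\|U_t(e)\|_2$. We obtain
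$$v(t)^2+\frac12\int_t^T\Big(\|Z_s\|_2^2+\int_E\|U_s(e)\|_2^2\,\lambda(de)\Big)ds\le C\int_t^Tv\,\big(v+\omega_\varrho(v)+\delta\big)\,ds.\tag{7.2}$$
By (7.1),
$$v(t)\le C\delta+C\int_t^T\big(v+\omega_\varrho(v)\big)ds.$$
Concavity gives $\omega_\varrho(r)\ge r\,\omega_\varrho(1)$ for $r\le1$, so $\int_0^1dr/(r+\omega_\varrho(r))=\infty$. Bihari's inequality now bounds $\sup v$ by a quantity that tends to $0$ with $\delta$. By (7.2), the same holds for the norms of $Z$ and $U$.

For every set $A$ of finite measure,
$$\int_E\|U_t(e)\|_2\,\lambda(de)\le\Big(\lambda(A)\int_E\|U_t(e)\|_2^2\,\lambda(de)\Big)^{1/2}+C_1\int_{A^c}\varrho\,d\lambda .$$
Hence $\int_0^T\|F_t\|_2\,dt$ also tends to $0$ with $\delta$. Doob's inequality then gives the bound on $Y$ in $\mathcal S^2$. ∎

## References

[1] F. Antonelli, Backward-forward stochastic differential equations, *Ann. Appl. Probab.* 3 (1993).

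[2] H. Bahouri, J.-Y. Chemin, Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides, *Arch. Rational Mech. Anal.* 127 (1994).

[3] G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, *Stochastics Stochastics Rep.* 60 (1997).

[4] D. Becherer, M. Büttner, K. Kentia, On the monotone stability approach to BSDEs with jumps: extensions, concrete criteria and examples, in *Frontiers in Stochastic Analysis: BSDEs, SPDEs and their Applications*, Springer, 2019.

[5] R. Buckdahn, J. Li, S. Peng, Mean-field backward stochastic differential equations and related partial differential equations, *Stochastic Process. Appl.* 119 (2009).

[6] F. Colombini, N. Lerner, Hyperbolic operators with non-Lipschitz coefficients, *Duke Math. J.* 77 (1995).

[7] F. Confortola, M. Fuhrman, J. Jacod, Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control, *Ann. Appl. Probab.* 26 (2016).

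[8] C. Feng, C. Garry, Well-posedness of fully coupled McKean–Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.

[9] F. Flandoli, M. Gubinelli, E. Priola, Well-posedness of the transport equation by stochastic perturbation, *Invent. Math.* 180 (2010).

[10] T. Kruse, A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, *Stochastics* 88 (2016).

[11] W. Li, H. Min, Fully coupled mean-field FBSDEs with jumps and related optimal control problems, arXiv:1812.10254.

[12] J. Ma, P. Protter, J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, *Probab. Theory Related Fields* 98 (1994).

[13] X. Mao, Adapted solutions of backward stochastic differential equations with non-Lipschitz coefficients, *Stochastic Process. Appl.* 58 (1995).

[14] S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, *SIAM J. Control Optim.* 37 (1999).

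[15] M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, *Stochastic Process. Appl.* 116 (2006).

[16] E. Shamarova, R. Sá Pereira, Forward-backward SDEs with jumps and classical solutions to nonlocal quasilinear parabolic PDEs, arXiv:1608.03584.

[17] V. I. Yudovich, Non-stationary flows of an ideal incompressible fluid, *Zh. Vychisl. Mat. Mat. Fiz.* 3 (1963).

[18] A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, *Mat. Sb.* 93 (1974).
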